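\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\age}{\mathrm{age}}
\newcommand{\opt}{\mathrm{error}^{\star}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Selective Prediction in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selective forecaster watches an arbitrary sequence of length $n$ and chooses a future window whose average it will predict. For numbers in $[0,1]$, the optimal squared error is known to be $\Theta(1/\log n)$. We determine the optimal error, up to universal constant factors, for data in \emph{any} bounded subset of \emph{any} normed space. It is the square of the normalized sequential Rademacher complexity of the set at horizon $\log n$. In finite dimensions, this is the squared per-round regret of online linear optimization with $\log n$ rounds. The result holds for every set of permitted stopping times, with $\log n$ replaced by an entropy of that set, and one forecaster is optimal in all norms at once. For a class of binary functions, the error of predicting all their averages is linear in the dual Littlestone dimension. In contrast, the excess risk of selecting a good function is logarithmic in the Littlestone dimension, once that dimension exceeds about $\log^2 n$.
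\end{abstract}

\section{Introduction}

A forecaster sees $n$ data points in order. Once, at a moment of its choosing, it names a window of upcoming points and predicts their average. Nothing is assumed about how the data are generated. Which statistics of the future can be predicted in this way, and how well?

For one bounded number per timestep, the optimal squared error is $\Theta(1/\log n)$~\cite{Dru13,QV19}. A forecast usually concerns more than one number, however. We may want a histogram, all quantiles, or the loss of every model in a class. Each of these tasks amounts to predicting an average in some normed space. Upper bounds are known for several of them~\cite{QV19,QV21}, but not the optimal error in general. Less is known under the \emph{limited selectivity} of Liu and Qiao~\cite{LQ25}, where a window may start only at prescribed times.

We show that one formula answers all of these questions. \emph{Selective prediction over $n$ steps is as hard as online linear optimization over $\log n$ rounds.} For example, the root-mean-square error $1/\sqrt{\log n}$ for numbers is the familiar per-round regret $1/\sqrt T$ at $T=\log n$. Our contributions are the following.
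\begin{itemize}[leftmargin=*]
\item We determine the optimal prediction error for every bounded data domain, every norm, and every set of stopping times, up to constants that depend on none of them.
\item We derive tight rates for binary function classes, for $\ell_p$ norms, and for the total variation, Kolmogorov, and earth mover's distances.
\item We determine the optimal excess risk of selective learning for every binary class whose Littlestone dimension is at least about $\log^2n$, again for every set of stopping times.
\end{itemize}

\subsection{Problem Formulation}

Let $S$ be a bounded subset of a real normed space $X$, with at least two points. Write $C$ for its convex hull and $\diam$ for its diameter. Logarithms are in base $2$, and all constants hidden in $O$, $\Omega$ and $\Theta$ are universal. The following model is that of~\cite{LQ25} when $S=[0,1]$.

\begin{definition}[Selective prediction]
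The forecaster knows $S$, a length $n$, and a nonempty stopping time set $\calT\subseteq\{0,\ldots,n-1\}$. A sequence $x\in S^n$ is fixed in advance and revealed one entry at a time. At exactly one time $t\in\calT$, having seen $x_1,\ldots,x_t$, the forecaster outputs $w\in\{1,\ldots,n-t\}$ and $\hat\mu\in X$. Its error is $\|\hat\mu-\frac1w\sum_{i=1}^wx_{t+i}\|^2$. We write $\opt(S,\calT)$ for the infimum, over randomized forecasters, of the worst-case expected error.
\end{definition}

The forecaster may be \emph{adaptive}: both $t$ and $w$ may depend on the data seen so far. It is \emph{fully selective} if $\calT=\{0,\ldots,n-1\}$. The entries before the first stopping time can be held constant or ignored, so we assume that $0\in\calT$.

\begin{definition}[Blocks and segments]
Let $0=t_1<\cdots<t_m$ be the stopping times and $t_{m+1}=n$. The blocks are the sets $\{t_j+1,\ldots,t_{j+1}\}$. A segment is a nonempty union of consecutive blocks.
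\end{definition}

\subsection{Our Results}

\paragraph{Two complexity measures.} The first measure depends only on the stopping times.

\begin{definition}[Effective depth]
The entropy of a segment $I$ is
\[
\Ent(I)=\sum_{\text{blocks }B\subseteq I}\frac{|B|}{|I|}\log\frac{|I|}{|B|}.
\]
Let $h$ be the largest entropy of a segment. The effective depth of $\calT$ is $H=1+\lceil h\rceil$.
\end{definition}

Under full selectivity, $H=1+\lceil\log n\rceil$. Using min-entropy in place of Shannon entropy would turn $h$ into the logarithm of the approximate uniformity of~\cite{LQ25}. The second measure is standard in online learning and depends only on $S$ and the norm.

\begin{definition}[Sequential Rademacher complexity]
Let $\sigma_1,\ldots,\sigma_T$ be independent uniform signs. Define
\[
\Rad_T=\Rad_T(S)=\sup_{g_1,\ldots,g_T}\ \E\sup_{x\in S}\sum_{t=1}^T\sigma_tg_t(x),
\]
where $g_t$ is a linear functional of norm at most $1$ that may depend on $\sigma_1,\ldots,\sigma_{t-1}$.
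\end{definition}

In online linear optimization, a player repeatedly picks a point of $C$ and suffers a linear loss of norm at most $1$. For compact $S$ in finite dimensions, the minimax regret after $T$ rounds lies between $\Rad_T$ and $2\Rad_T$~\cite{RST15}.

\paragraph{Instance-dependent error bounds.} Our main result is the following.

\begin{theorem}\label{thm:main}
For every bounded set $S$ in a normed space and every stopping time set $\calT$,
\[
\opt(S,\calT)=\Theta\left(\left(\frac{\Rad_H(S)}{H}\right)^2\right).
\]
The upper bound is attained by a forecaster that chooses its window before seeing any data and does not depend on the norm.
\end{theorem}

Thus adaptivity and knowledge of the norm are worth only a constant factor. Moreover, for all tasks at once, limiting the stopping times to $\calT$ has the same effect as shortening a fully selective horizon to $2^H$. To our knowledge, the theorem is new already under full selectivity.

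The main difficulty is the lower bound. The quantity $\Rad_T$ measures how far a martingale in $C$ can travel \emph{on average}. An adaptive forecaster, however, can wait for a rare history after which the martingale barely moves. We therefore need a martingale that is unpredictable after \emph{every} history. We build one by a restart argument that loses only a constant factor (Lemma~\ref{lem:restart}).

\paragraph{Consequences.} Let $\calF$ be a class of functions from $\calZ$ to $\{\pm1\}$. Its \emph{Littlestone dimension}~\cite{Lit88} is the supremum of those $d$ for which there are points $z_u\in\calZ$, indexed by sign words $u$ of length less than $d$, with the following property: for every $y\in\{\pm1\}^d$, some $f\in\calF$ satisfies $f(z_{y_1\cdots y_{i-1}})=y_i$ for all $i$. The \emph{dual Littlestone dimension} $d^*$ is defined by exchanging the roles of points and functions.

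\begin{corollary}\label{cor:binary}
Suppose that the data lie in $\calZ$, and the forecaster must predict the window average of every $f\in\calF$. The optimal expected value of the largest squared error is $\Theta(\min\{1,d^*/H\})$.
\end{corollary}

\begin{corollary}\label{cor:examples}
For $N\ge2$, the optimal squared error has the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Quantity predicted & Distance & Optimal error\\
\hline
Distribution on $\{1,\ldots,N\}$ & total variation or Kolmogorov & $\min\{H,\log N\}/H$\\
Distribution on the unit ball of $\ell_2^N$ & earth mover's & $\min\{H,N\}/H$\\
Mean in the unit ball of $\ell_p^N$, $2\le p\le\infty$ & $\ell_p$ & $\min\{H,N\}^{1-2/p}/H$\\
Mean in the unit ball of $\ell_p^N$, $1\le p\le2$ & $\ell_p$ & $\min\{H,\log N,\frac p{p-1}\}/H$\\
\hline
\end{tabular}
\end{center}
For the unit ball of a Banach space, the optimal error tends to zero as $H\to\infty$ if and only if the space is superreflexive.
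\end{corollary}

Here ``distribution'' means the empirical distribution of the window. Both corollaries are proved in Appendix~\ref{app:cor}.

\paragraph{Selective learning.} In selective learning~\cite{QV19,QV21}, the data are labeled examples in $\calZ\times\{\pm1\}$, and the learner outputs a window and a function $\hat f\in\calF$. Its \emph{excess risk} is the error rate of $\hat f$ on the window minus the best error rate in $\calF$ on that window. This task is governed by a different dimension, and its dependence on that dimension is much milder.

\begin{theorem}\label{thm:learn}
Let $\calF$ have Littlestone dimension $d\ge\max\{16,\log^2(2n)\}$. For every $\calT$, the optimal worst-case expected excess risk is $\Theta(\min\{1,(\log d)/H\})$.
\end{theorem}

\subsection{Related Work}

Drucker~\cite{Dru13} proved the $O(1/\log n)$ bound for numbers. His forecaster picks a random timescale and predicts that the recent past will repeat, and ours runs the same rule on an uneven tree. Qiao and Valiant~\cite{QV19} proved the matching lower bound with a martingale indexed by a binary tree. We reuse this way of placing a martingale in time, and we use their scalar martingale in one case of Proposition~\ref{prop:noisy}. They also gave upper bounds for smooth and for concatenation-concave functions. Liu and Qiao~\cite{LQ25} introduced limited selectivity. For numbers, they bounded the error between $\Omega(\max\{1/\widetilde U^2,1/\log m\})$ and $O(1/\log\widetilde U)$, where $\widetilde U$ is the approximate uniformity. Our rule for splitting a segment is a variant of their tree construction.

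Qiao and Valiant~\cite{QV21} bounded the error of vector mean prediction from above, for Bregman divergences of bounded self-concordant functions. For selective learning, they obtained excess risk $O((\log\log|\calF|+\log\log n)/\log n)$, with lower bounds for the worst class of a given size. They also showed that finite VC dimension does not suffice. The upper bound in Theorem~\ref{thm:learn} adapts their hybrid algorithm. Our lower bound applies to each class individually.

The duality behind Lemma~\ref{lem:dual} is classical. See Pisier~\cite{Pis75} for martingale type and cotype, and~\cite{SST11,RST15} for their role in online learning. Maximal variation of martingales also appears in repeated games~\cite{Ney13}. Superreflexivity is known to govern the approximation of Lipschitz curves by affine maps~\cite{BJLPS99}, which is an offline relative of our problem. The dual Littlestone dimension also arises in sequential generation of synthetic data~\cite{BLM20}. The usual route from Rademacher complexity to a guarantee on every path goes through fat-shattering dimensions and chaining~\cite{RST15,BDR21}. That route can lose logarithmic factors, which the restart argument avoids.

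\section{Instance-Dependent Upper Bounds}\label{sec:upper}

\subsection{Martingale Variation}

A \emph{binary martingale} starts at a fixed point and has two branches at each step. The history of branches determines two points $a,b$ and their probabilities. The current point is the mean of this distribution, and it moves to $a$ or to $b$. The martingale is \emph{dyadic} if the two branches are always equally likely. Its \emph{variation} is the sum of the norms of its steps.

\begin{lemma}\label{lem:dual}
$\Rad_T$ is the supremum of the expected variation over $T$-step dyadic martingales in $C$. In particular, $\Rad_T$ is nondecreasing in $T$, and $\diam/2\le\Rad_T\le T\cdot\diam/2$.
\end{lemma}

\begin{proof}
These martingales are exactly the processes $M_t=\E[x(\sigma)\mid\sigma_1,\ldots,\sigma_t]$ with $x:\{\pm1\}^T\to C$. Write $M_t-M_{t-1}=\sigma_tv_t$, where $v_t$ depends on the earlier signs only. Then
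\[
\E\sum_t\sigma_tg_t(x(\sigma))=\E\sum_tg_t(v_t).
\]
Maximizing the left side over $x$ and then over $g$ gives $\Rad_T$. Maximizing the right side over $g$ gives $\E\sum_t\|v_t\|$.
\end{proof}

Both directions of Theorem~\ref{thm:main} use a discrete form of the Skorokhod embedding.

\begin{definition}[Refinement]
Let $\eta>0$. The $\eta$-refinement of a binary martingale replaces each move to $a$ or $b$ by a walk on the line segment $[a,b]$. From a point $y$, the walk moves a distance $\min\{\eta,\|y-a\|,\|y-b\|\}$ in a uniformly random direction along the segment. It stops on reaching $a$ or $b$. A step is full if its length is $\eta$, and short otherwise. If $a=b$, the walk is empty and the branch is chosen by an independent coin with the original bias.
\end{definition}

\begin{lemma}\label{lem:walk}
Each walk has finite expected length and ends at $a$ or $b$ with the original probabilities. Moreover:
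\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The expected number of short steps is at most $2$.
\item The expected squared norm of the original move is at most $\eta^2$ times the expected number of steps.
\item If the walk ends at distance $s$ from its start, it has made at least $s/\eta-3$ full steps.
\end{enumerate}
\end{lemma}

\begin{proof}
A short step ends the walk with probability at least $1/2$, which gives (a). Identify $[a,b]$ isometrically with a real interval. The walk is then a bounded real martingale, so the expected sum of its squared steps equals its expected squared displacement. Hence the expected number of full steps is finite. The endpoint has the original mean, and therefore the original distribution. The same identity now gives (b).

For (c), track the distance to the final endpoint. It goes from $s$ to $0$ in steps of at most $\eta$, so it visits $[j\eta,(j+1)\eta)$ for each integer $1\le j\le s/\eta-2$. At such a visit both endpoints are at least $\eta$ away, and the next step is full.
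\end{proof}

\begin{lemma}\label{lem:qv}
Every $T$-step binary martingale in $C$ satisfies $\sum_{t=1}^T\E\|M_t-M_{t-1}\|^2\le20\,\Rad_T^2/T$.
\end{lemma}

\begin{proof}
Take the refinement with $\eta=2\Rad_T/T$. Let $L$ be its number of steps and $V$ its variation. By Lemma~\ref{lem:walk}, we have $\E L<\infty$ and $\E V\ge\eta(\E L-2T)$.

Once the coins for the empty walks are fixed, the refinement is a dyadic martingale in $C$. Pad it with zero steps and cut it into stretches of $T$ steps. By Lemma~\ref{lem:dual}, each stretch that begins before the refinement ends has conditional expected variation at most $\Rad_T$. Therefore
\[
\E V\le\Rad_T\cdot\E\lceil L/T\rceil\le\tfrac\eta2(\E L+T).
\]
The two bounds give $\E L\le5T$. By Lemma~\ref{lem:walk}(b), the sum in the statement is at most $5T\eta^2$.
\end{proof}

\subsection{The Forecaster}

\begin{definition}[Split tree]
The root is a segment $I^\star$ of entropy $h$. A node $I$ is a leaf if it contains a block longer than $|I|/3$. Otherwise, cut $I$ at the first block boundary that leaves at least $|I|/3$ timesteps on the left. The two parts are its children, and each has length in $[|I|/3,2|I|/3]$.
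\end{definition}

Let $I_0=I^\star,I_1,I_2,\ldots$ be a random descent in this tree. It moves to a child with probability proportional to length, and it stays in place at a leaf. We prove the next lemma in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:deep}
Suppose that $h\ge12$, and let $K=\lfloor h/12\rfloor$. For every $k\le K$, the internal nodes of depth $k$ cover at least half of $I^\star$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $h<12$, then $H\le13$. Predicting any fixed point of $S$ gives error at most $\diam^2\le(26\Rad_H/H)^2$.

Otherwise, the forecaster draws an internal node $I$ of depth less than $K$, with probability proportional to $|I|$. It observes the average $\mu_I^-$ of the left child. It then outputs $\mu_I^-$ as its prediction for the average $\mu_I^+$ of the right child. The right child starts at a block boundary, so this is permitted.

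Fix the data and let $M_k$ be their average over $I_k$. This is a binary martingale in $C$. At a node $I$ whose children have relative lengths $p$ and $1-p$, its expected squared step is
\[
p(1-p)\|\mu_I^--\mu_I^+\|^2\ge\tfrac29\|\mu_I^--\mu_I^+\|^2.
\]
By Lemma~\ref{lem:deep}, the candidate nodes have total length at least $K|I^\star|/2$. So Lemma~\ref{lem:qv} bounds the expected error by
\[
\frac2K\sum_I\frac{|I|}{|I^\star|}\|\mu_I^--\mu_I^+\|^2
\le\frac9K\sum_{k=1}^K\E\|M_k-M_{k-1}\|^2
\le180\left(\frac{\Rad_K}{K}\right)^2.
\]
Finally, $K\le H\le26K$ gives $\Rad_K/K\le26\Rad_H/H$.
\end{proof}

\section{Instance-Dependent Lower Bounds}\label{sec:lower}

\subsection{Unpredictability after Every History}

\begin{proposition}\label{prop:noisy}
For every $T\ge1$, there is a martingale $Y_0,\ldots,Y_T$ with the following properties. It starts at a fixed point, has countably many histories, and stays in the convex hull of a finite subset of $S$. For every $k\in\{1,\ldots,T\}$, every history $\pi$ at time $k-1$, and every $a\in X$,
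\[
\E\left[\|Y_k-a\|^2\mid\pi\right]\ge\left(\frac{\Rad_T}{200T}\right)^2.
\]
\end{proposition}

The main step is to pass from large expected variation to large variation on almost every path. We would like to run a martingale repeatedly until one run travels far. But a martingale cannot jump back to its starting point, and the displacements of failed runs would accumulate and carry it out of $C$. Our remedy is to place a side bet during each run. If the run fails, the bet cancels the displacement inherited from the previous run. If the run succeeds, the bet has moved too little to offset its variation.

\begin{lemma}[Restarts]\label{lem:restart}
Suppose that $\Rad_T\ge64\sqrt T\cdot\diam$. Then there is a binary martingale in the convex hull of a finite subset of $S$ that stops almost surely, and whose last $T$ steps have total length at least $\Rad_T/40$.
\end{lemma}

\begin{proof}
Write $R=\Rad_T$. By Lemma~\ref{lem:dual}, some dyadic martingale $M_0,\ldots,M_T$ in $C$ has variation $V$ with $\E V\ge3R/4$. Translate $S$ so that $M_0=0$. Let $C_0\subseteq C$ be the convex hull of the finitely many values of $M$.

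\paragraph{A good event.} We claim that $\Pr[V>R/4]\ge1/2$. Consider the first step, if there is one, that takes the accumulated variation above $R/4$. The length of a dyadic step is known before the step is taken, so this step can be recognized in advance. By Lemma~\ref{lem:dual}, the conditional expected variation from this step onward is at most $R$. Hence $3R/4\le R/4+R\cdot\Pr[V>R/4]$, which proves the claim.

\paragraph{The side bet.} Define
\[
P_t=\Pr[V>R/4\mid\sigma_1,\ldots,\sigma_t],
\qquad
G_t=P_t^2-\sum_{s=1}^t(P_s-P_{s-1})^2.
\]
Since $G_t-G_{t-1}=2P_{t-1}(P_t-P_{t-1})$, the pair $(M_t,G_t)$ is a dyadic martingale. Also $G_0\ge1/4$ and $G_t\le1$. If $G_T>0$, then $P_T=1$ and $\sum_s(P_s-P_{s-1})^2<1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:success}
G_T>0\quad\Longrightarrow\quad V>R/4\quad\text{and}\quad\sum_{t=1}^T|G_t-G_{t-1}|\le2\sqrt T.
\end{equation}

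We modify $(M,G)$ so that it stops exactly when $G$ reaches zero. From a state with $G>0$, at most one of the two successors has $G\le0$. Replace such a successor by the point with $G=0$ on the line segment leading to it. Then adjust the two probabilities to preserve the mean, which is possible because the current state still lies between its successors.

Call a run of the modified process an \emph{attempt}. It \emph{fails}, and stops, if it reaches $G=0$. It \emph{succeeds} if it completes $T$ steps with $G>0$. An attempt is a binary martingale in $C_0\times[0,1]$, so it succeeds with probability at least $G_0\ge1/4$. A successful attempt follows a path of the unmodified process, so \eqref{eq:success} applies to it.

\paragraph{Restarting.} Given a point $x\in C_0$, run an attempt and follow
\[
Z_t=M_t+\frac{G_t}{G_0}\,x.
\]
This is a binary martingale that starts at $x$. It stays in $5C_0$, since $C_0$ is convex, contains $0$, and $0\le G_t/G_0\le4$. If the attempt fails, the second term vanishes and $Z$ ends at a point of $C_0$. We take that point as the new $x$ and run an independent attempt.

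Start from $x=0$ and continue until an attempt succeeds, which happens almost surely. By \eqref{eq:success} and $\|x\|\le\diam$, the $T$ steps of the successful attempt satisfy
\[
\sum_{t=1}^T\|Z_t-Z_{t-1}\|\ge\frac R4-8\sqrt T\cdot\diam\ge\frac R8.
\]
Dividing the whole process by $5$ gives the required martingale in $C_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noisy}]
There are two cases.
\begin{itemize}[leftmargin=*]
\item \textbf{Case 1: $\Rad_T\ge64\sqrt T\cdot\diam$.} Refine the martingale of Lemma~\ref{lem:restart} with $\eta=\Rad_T/(160T)$. Its last $T$ moves have total length at least $4T\eta$. By Lemma~\ref{lem:walk}(c), the refinement almost surely makes at least $4T-3T=T$ full steps.

Let $Y_0$ be its starting point and $Y_k$ its position after the $k$-th full step. The history at time $k$ records all branches up to that step. The refinement is bounded and finite-dimensional, so $Y$ is a martingale by optional stopping. Given everything before the $k$-th full step, $Y_k$ is uniform on two points at distance $2\eta$. By the triangle inequality, its expected distance from any $a$ is at least $\eta$. Its expected squared distance is therefore at least $\eta^2$.

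\item \textbf{Case 2: $\Rad_T<64\sqrt T\cdot\diam$.} Here the scalar construction of~\cite{QV19} suffices. Choose points $c\pm v\in S$ with $2\|v\|\ge0.95\,\diam$. Let $\xi_k\in\{\pm\sqrt{k/T}\}$ be the martingale with $\xi_0=0$, and put $Y_k=c+\xi_kv$. Each step of $\xi$ has conditional variance $1/T$. If $Y_k'$ is a conditionally independent copy of $Y_k$, then
\[
\E[\|Y_k-a\|^2\mid\pi]\ge\frac14\E[\|Y_k-Y_k'\|^2\mid\pi]=\frac{\|v\|^2}{2T}\ge\frac{\diam^2}{9T}\ge\left(\frac{\Rad_T}{192T}\right)^2.\qedhere
\]
\end{itemize}
\end{proof}

\subsection{Hard Instance via Tree Construction}

We will spend one step of $Y$ on each dyadic timescale. There may be many more than $H$ timescales, so we use a separate copy of $Y$ for each band of $O(H)$ scales. The bands used at a timestep are determined by its \emph{age},
\[
\age(i)=i-\max\{t\in\calT:t<i\}.
\]
In a window of length $w$ that starts at a stopping time, all ages are at most $w$. The next lemma, proved in Appendix~\ref{app:entropy}, shows that most of them are at least $2^{-O(H)}w$.

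\begin{lemma}\label{lem:age}
Every interval $J$ of timesteps satisfies $\frac1{|J|}\sum_{i\in J}\max\left\{0,\log\frac{|J|}{\age(i)}\right\}\le4H$.
\end{lemma}

A \emph{dyadic interval of level $r$} is a set $\{s2^r+1,\ldots,(s+1)2^r\}$ with integer $s\ge0$. Its parent is the dyadic interval of level $r+1$ that contains it.

\begin{definition}[Hard instance]\label{def:hard}
Let $T=8H$ and take $Y$ from Proposition~\ref{prop:noisy}. For $j\ge0$, band $j$ consists of the dyadic intervals of levels $jT,\ldots,(j+1)T-1$.
\begin{enumerate}[leftmargin=*]
\item Each interval at the top level of a band samples a history of $Y$ at time $1$. Every other interval in the band extends its parent's history by one step. Each interval uses its own independent random seed. Let $Y_J$ be the last value in the history of $J$.
\item Let $y_i^{(j)}=Y_J$, where $J$ is the interval of level $jT$ that contains $i$. Put $y_i^{(-1)}=Y_0$.
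\item With $j(i)=\lfloor\log(\age(i))/T\rfloor$, define
\[
\bar x_i=\tfrac13\left(y_i^{(j(i)-1)}+y_i^{(j(i))}+y_i^{(j(i)+1)}\right)\in C.
\]
Using another independent seed, draw $x_i$ from a finitely supported distribution on $S$ with mean $\bar x_i$.
\end{enumerate}
\end{definition}

\subsection{Lower Bound in Terms of Effective Depth}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Run any forecaster on the random sequence of Definition~\ref{def:hard}. Fix $t\in\calT$ and $w\le n-t$, and let $\mu$ be the average over $\{t+1,\ldots,t+w\}$. This window contains a dyadic interval $J$ of length $2^r>w/4$. It belongs to band $j=\lfloor r/T\rfloor$.

Every $i\in J$ has $\age(i)\le w<2^{r+2}$, so $j(i)\le j+1$. By Lemma~\ref{lem:age} and Markov's inequality, at least half of the timesteps in $J$ have $\age(i)\ge2^{r-T}$, so that $j(i)\ge j-1$. For each of these, $y_i^{(j)}$ appears in $\bar x_i$ with coefficient $1/3$.

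Let $\calU$ consist of the forecaster's randomness, the seeds used in step 3 for $i\le t$, and the seeds of all dyadic intervals except $J$ and its descendants in band $j$. Since $J$ lies after time $t$, the data $x_1,\ldots,x_t$ are determined by $\calU$. So $\calU$ determines whether the forecaster chooses $(t,w)$, and if it does, its prediction $\hat\mu$. Given $\calU$, the history of $J$ is a fresh one-step extension of a known history.

For $i\in J$, the martingale property gives $\E[y_i^{(j)}\mid\calU,\text{history of }J]=Y_J$. All other values $y_i^{(j')}$ are determined by $\calU$. Hence
\[
\E[\mu\mid\calU,\text{history of }J]=u+\lambda Y_J,
\]
where $u$ is determined by $\calU$ and $\lambda\ge\frac14\cdot\frac12\cdot\frac13=\frac1{24}$ is deterministic. On the event that $(t,w)$ is chosen, Jensen's inequality and Proposition~\ref{prop:noisy} give
\[
\E[\|\mu-\hat\mu\|^2\mid\calU]\ge\lambda^2\,\E\left[\left\|Y_J-\frac{\hat\mu-u}{\lambda}\right\|^2\,\middle|\,\calU\right]\ge\left(\frac{\Rad_T}{4800T}\right)^2.
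\]
Exactly one pair $(t,w)$ is chosen, so the same bound holds for the overall expected error. It therefore holds for some fixed sequence. Finally, $\Rad_T/T\ge\Rad_H/(8H)$.
\end{proof}

\section{Selective Learning}

Write $L_I(f)$ for the error rate of $f$ on the timesteps in $I$. We may assume that $d$ is finite. Otherwise the upper bound is trivial, and the lower bound follows by applying the construction below with arbitrarily large $d$.

\subsection{Upper Bound}

We use the following result of Hanneke, Livni and Moran~\cite[Main Result III]{HLM21}. For every $T\ge2$, there is an online algorithm that chooses a random member of $\calF$ before each example and has expected regret $O(\sqrt{dT\log T})$ on every sequence of $T$ examples. The bound also holds against any fixed $f\in\calF$ on shorter sequences, since these can be padded with examples labeled by $f$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:learn}]
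Let $\Delta=\lceil c\log d\rceil$ for a large constant $c$, and let $\theta=(2/3)^\Delta$. Let $\rho=O(\sqrt{d\Delta2^\Delta})$ be the regret bound for $2^\Delta$ examples. Since $2\sqrt2/3<1$ and $H\le d$, we can choose $c$ so that $\theta\rho\le1/H$. We may assume that $h\ge12$ and $\Delta\le K/2$, as otherwise $(\log d)/H=\Omega(1)$.

The learner draws $k$ uniformly from $\{0,\ldots,K-\Delta\}$. It then draws a node $I$ of depth $k+\Delta$ in the split tree, with probability proportional to length. Let $P$ be the ancestor of $I$ at depth $k$. The learner goes through the nodes $I'\subseteq P$ of depth $k+\Delta$ that precede $I$. For each one, with probability $|I'|/(\theta|P|)\le1$, it feeds a uniformly random example of $I'$ to the online algorithm. It then outputs the algorithm's current function $\hat f_I$ for the window $I$.

Fix $k$ and $P$, and let $f_P$ minimize $L_P$. Continuing the simulation to the end of $P$ would feed at most $2^\Delta$ examples. The regret bound therefore gives
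\[
\sum_{I\subseteq P}\frac{|I|}{\theta|P|}\,\E\big[L_I(\hat f_I)-L_I(f_P)\big]\le\rho,
\]
where $I$ ranges over nodes of depth $k+\Delta$. Let $A_k=\E\min_fL_{I_k}(f)\in[0,1]$ along the random descent. The sum of $\frac{|I|}{|I^\star|}(L_I(f_P)-\min_fL_I(f))$ over all nodes $I$ of depth $k+\Delta$ is at most $A_k-A_{k+\Delta}$, because the shallower leaves contribute nonnegative terms to this difference.

By Lemma~\ref{lem:deep}, the expected excess risk given $k$ is thus at most $2(A_k-A_{k+\Delta}+\theta\rho)$. Averaging over $k$ and telescoping gives $4\Delta/K+2\theta\rho=O((\log d)/H)$.
\end{proof}

\subsection{Lower Bound}

We follow one random path in the Littlestone tree for each timescale. Each path starts where the next slower one currently ends.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:learn}]
Let $b=\lfloor d^{1/4}\rfloor\ge2$, $r_{\max}=\lfloor\log_bn\rfloor$, and $Q=2+40H/\log b$. Let $(z_u)$ witness the Littlestone dimension.

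\paragraph{The instance.} Each level $r\in\{0,\ldots,r_{\max}\}$ holds a word $u_r$, initially one uniform sign. At the start of each timestep, level $r$ \emph{ticks} independently with probability $b^{-r}$. At a tick, the word is first erased if its length is $b^2$, and then a fresh uniform sign is appended. Write the concatenation $u_{r_{\max}}\cdots u_{r+1}u_r$ as a word $u$ followed by a last sign $y$. The \emph{current example} of level $r$ is $(z_u,y)$. This is well defined because the concatenation has length at most $b^2\log(2n)\le d$.

Level $r$ is \emph{enabled} at timestep $i$ if $\age(i)/b\le b^r\le2^{40H}\age(i)$. At most $Q$ levels are enabled. For each enabled level, the $i$-th data point is that level's current example with probability $1/Q$. With the remaining probability, it is a fixed point of $\calZ$ with a uniform label.

\paragraph{A good event.} Condition on the learner's randomness and on the whole process up to time $t$. Suppose that the learner now outputs $\hat f$ and a window of length $w$, where $b^r\le w<b^{r+1}$. By Lemma~\ref{lem:age}, level $r$ is enabled on at least $0.9w$ timesteps of the window. Let $\tau_s$ count the timesteps of the window before the first tick of level $s$ in it. Consider the following conditions:
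\begin{enumerate}[label=(\roman*),leftmargin=*]
\item No level above $r$ ticks in the window.
\item $\tau_{r-k}\le(2/3)^kb^r/30$ for all $0\le k\le r$. In particular, $\sum_{s\le r}\tau_s\le0.1w$.
\item Level $r$ ticks at most $2b^2$ times in the window.
\end{enumerate}
Condition (i) has probability at least $\exp(-2w\sum_{s>r}b^{-s})\ge e^{-4}$. Independently, (ii) has probability at least $\prod_{k\ge0}(1-e^{-(4/3)^k/30})>0$. Given both, level $r$ ticks at most $1+b\le b^2$ times in expectation, so (iii) has conditional probability at least $1/2$. Thus all three hold with probability $\Omega(1)$. Excess risk is nonnegative, so it suffices to consider fixed tick times that satisfy them.

\paragraph{A better function.} By (iii), level $r$ is erased at most twice in the window. The erasures divide the part of the window from its first tick onward into at most three phases. In one of these phases, level $r$ is enabled on at least $0.8w/3$ timesteps. Let $f^\star\in\calF$ be consistent with the word $u_{r_{\max}}\cdots u_r$ at the end of this phase, and let it be chosen as a function of that word.

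For each timestep of the window, consider the expectation of $y(f^\star(z)-\hat f(z))$ on the current example $(z,y)$ of each level.
\begin{itemize}[leftmargin=*]
\item At a level above $r$, the example does not change and $f^\star$ is correct on it. The expectation is nonnegative.
\item At level $r$ during the chosen phase, $f^\star$ is correct, while $y$ is a uniform sign independent of $z$ and $\hat f$. The expectation is $1$.
\item At a level $s\le r$ before its first tick, the expectation is at least $-2$.
\item In every other case, $y$ is a uniform sign independent of $(z,\hat f,f^\star)$. The expectation is $0$, as it is for the fixed point with a uniform label.
\end{itemize}
The loss of $f$ on $(z,y)$ is $(1-yf(z))/2$. So the expected excess risk is at least
\[
\frac1{2wQ}\left(\frac{0.8w}3-0.2w\right)=\frac1{30Q}=\Omega\left(\min\left\{1,\frac{\log d}H\right\}\right).\qedhere
\]
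\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} concerns squared error. When $\Rad_{8H}\ge64\sqrt{8H}\cdot\diam$, Case 1 of Proposition~\ref{prop:noisy} also bounds the expected distance itself. The same proof then shows that the optimal unsquared error is $\Theta(\Rad_H/H)$. We do not determine the unsquared error in the remaining case, where the hard instance relies on rare large jumps. Likewise, Theorem~\ref{thm:learn} does not address classes of small Littlestone dimension.

Our upper bound applies to any Lipschitz function of the window average. A single nonlinear statistic, however, can be much easier to predict than the average from which it is computed. The restart argument uses the way a norm behaves under translation and scaling, so characterizing individual nonlinear statistics appears to need a different idea.

\appendix

\section{Proofs of Corollaries}\label{app:cor}

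We use two observations. First, the proof of Lemma~\ref{lem:dual} shows that the functionals $g_t$ may be restricted to any family whose pointwise supremum is the norm. Second, Lemma~\ref{lem:qv} and Theorem~\ref{thm:main} give the following implication:
\begin{equation}\label{eq:witness}
\text{if a dyadic martingale in $C$ has $k\le H$ steps, all of norm at least $s$, then }\opt=\Omega(ks^2/H).
\end{equation}

\subsection{Proof of Corollary~\ref{cor:binary}}

Take $X=\ell_\infty(\calF)$ and $S=\{(f(z))_{f\in\calF}:z\in\calZ\}$. If $d^*=0$, this set is a single point and the error is zero. Otherwise, let $k=\min\{d^*,H\}$. There are functions $f_t$, depending on $\sigma_1,\ldots,\sigma_{t-1}$, and points $z(\sigma)$ such that $f_t(z(\sigma))=\sigma_t$ for all $t\le k$. The conditional means of $(f(z(\sigma)))_f$ form a dyadic martingale whose $t$-th step changes coordinate $f_t$ by $1$. The lower bound follows from \eqref{eq:witness}.

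For the upper bound, each $g_t$ may be taken to be a coordinate $f_t$ or its negative. The choice between these depends only on earlier signs, so it can be absorbed into $\sigma_t$. Hence $\Rad_T=\sup_{f_1,\ldots,f_T}\E\sup_z\sum_t\sigma_tf_t(z)$. This expectation is twice the expected regret of any online classifier for the dual class, on instances $f_t$ with labels $\sigma_t$. By~\cite{ABD21}, a class of Littlestone dimension $d^*$ admits expected regret $O(\sqrt{d^*T})$. Thus $\Rad_T=O(\min\{T,\sqrt{d^*T}\})$, and Theorem~\ref{thm:main} applies.\qed

\subsection{Proof of Corollary~\ref{cor:examples}}

The \emph{halving martingale} on $2^k$ points starts at their uniform distribution. At each step, it splits its support into two equal halves and moves to the uniform distribution on a random half. In all examples $\Rad_T=O(T)$, by Lemma~\ref{lem:dual}.

\paragraph{Total variation and Kolmogorov distances.} Apply Corollary~\ref{cor:binary} to the class of all subsets of $\{1,\ldots,N\}$ and to the class of thresholds. Both have $d^*=\lfloor\log N\rfloor$. Indeed, a dual tree of depth $k$ needs $2^k$ distinct points, and binary search attains this depth.

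\paragraph{Earth mover's distance.} Embed each point $z$ of the ball as $(g(z))_g$, with the supremum norm over $1$-Lipschitz functions $g$ that vanish at $0$. By Kantorovich duality, this norm gives the earth mover's distance. By Azuma's inequality, the process $z\mapsto\sum_t\sigma_tg_t(z)$ has sub-Gaussian increments with parameter $\sqrt T\|z-z'\|_2$. Dudley's entropy bound then gives
\[
\Rad_T=O\left(\sqrt T\int_0^1\sqrt{N\log(3/\varepsilon)}\,d\varepsilon\right)=O(\sqrt{NT}).
\]
Conversely, by a volume argument, the ball contains $2^N$ points at pairwise distances at least $1/2$. The halving martingale on them has steps of norm at least $1/4$. Apply \eqref{eq:witness} with $k=\min\{H,N\}$.

\paragraph{The $\ell_p$ norms.} Let $q$ be the conjugate exponent of $p$. Then $\Rad_T=\sup_g\E\|\sum_t\sigma_tg_t\|_q$, where $\|g_t\|_q\le1$.

Suppose that $p\ge2$. Comparison with the Euclidean norm gives $\Rad_T\le N^{1/q-1/2}\sqrt T$. Applying $\frac12(|a+b|^q+|a-b|^q)\le|a|^q+|b|^q$ in each coordinate and round gives $\Rad_T\le T^{1/q}$. Hence $\Rad_T^2/T\le\min\{T,N\}^{1-2/p}$. For the lower bound, apply \eqref{eq:witness} to the martingale from $0$ with steps $\sigma_tk^{-1/p}e_t$, where $k=\min\{H,N\}$.

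Suppose that $p\le2$, and let $s=\min\{q,2+\ln N\}$. The $\ell_s$ and $\ell_q$ norms differ by a factor of at most $e$. For $s\ge2$, we have $\frac12(\|a+b\|_s^2+\|a-b\|_s^2)\le\|a\|_s^2+(s-1)\|b\|_s^2$~\cite{BCL94}. Iterating gives $\Rad_T=O(\sqrt{sT})$. For the lower bound, take $k=\lfloor\min\{H,\log N,q\}\rfloor$. The steps of the halving martingale on $2^k$ coordinates have $\ell_1$ norm $1$, and so have $\ell_p$ norm at least $2^{-k/q}\ge1/2$. Apply \eqref{eq:witness}.

\paragraph{Banach spaces.} If the space is not superreflexive, there is an $s>0$ such that its unit ball contains arbitrarily long dyadic martingales with all steps of norm at least $s$~\cite{Jam72}. Then $\Rad_T\ge sT$ for all $T$. If the space is superreflexive, there is a finite $r$ such that $\sum_t\E\|M_t-M_{t-1}\|^r$ is bounded uniformly over dyadic martingales in the unit ball~\cite{Pis75}. Then $\Rad_T/T\to0$ by H\"older's inequality.\qed

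\section{Proofs for Sections~\ref{sec:upper} and~\ref{sec:lower}}\label{app:entropy}

\subsection{Proof of Lemma~\ref{lem:deep}}

By the chain rule for entropy, the entropy of an internal node exceeds the length-weighted average entropy of its children by at most $1$. The nonnegative random variable $h-\Ent(I_k)$ therefore has mean at most $k$.

A leaf consists of one block that covers more than a third of it, and at most two other segments. By the chain rule again, its entropy is at most $\log3+2h/3\le5h/6$. Markov's inequality now shows that $I_k$ is a leaf with probability at most $6k/h\le1/2$. A node $I$ of depth $k$ equals $I_k$ with probability $|I|/|I^\star|$, which completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:age}}

The block boundaries cut $J$ into parts of lengths $l_1,l_2,\ldots$. These parts form at most two partial blocks and at most one segment. By the chain rule, the distribution $(l_k/|J|)_k$ has entropy at most $h+\log3$.

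The $s$-th timestep of a part has age at least $s$. Since $l!\ge(l/e)^l$, a part of length $l$ contributes at most
\[
\sum_{s=1}^l\log\frac{|J|}s\le l\log\frac{e|J|}l
\]
to the sum. The average over $J$ is thus at most $h+\log3+\log e\le H+3\le4H$.\qed

\end{document}
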